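\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A logarithmic law for turnpikes with averaged observations]{A sharp logarithmic law and a universal counterexample for the turnpike property with averaged observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limits of the turnpike theorems of Hern\'andez, Lazar and Zamorano for parameter-dependent linear systems with averaged observations. Our systems have coefficients of norm at most one, start at rest, and track a constant unit target without terminal cost. With no stability assumption, the optimal control and averaged observation on a horizon $T$ are bounded by $\frac1\pi\log T+O(1)$. Families of damped oscillators show that $\frac1\pi$ is optimal. For systems with coercivity constant $\alpha$, in any fixed state dimension $n\ge2$, the best prefactor in the exponential turnpike estimate for the control is $\frac1\pi\log\frac1\alpha+O(\log\log\frac1\alpha)$. We also show that every optimal pair obeys a quadratic identity, and we construct one scalar system, stable for each value of the parameter, whose rescaled optimal pairs accumulate at every solution of this identity. In particular, the averaged coercivity condition proposed by those authors does not imply the integral turnpike property.
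\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
Let $(\Omega,\mathcal F,\mu)$ be a probability space with expectation $\E$, and let $T>0$. Given measurable matrices $A(\omega),C(\omega)\in\R^{n\times n}$ and $B(\omega)\in\R^{n\times m}$, consider
\begin{equation}\label{eq:cost}
\min_{u\in L^2(0,T;\R^m)}\ \frac12\int_0^T\Big(|u(t)|^2+\big|\E[Cx(t,\cdot)]-z\big|^2\Big)dt+(x(T,\cdot),\varphi_T)_{L^2(\Omega;\R^n)},
\end{equation}
where
\begin{equation}\label{eq:state}
x_t(t,\omega)+A(\omega)x(t,\omega)=B(\omega)u(t),\qquad x(0,\omega)=x_0(\omega).
\end{equation}
We call $(\mu,A,B,C)$ an \emph{ensemble}. We write $u^T$ for the optimal control and $y^T=\E[Cx^T]$ for its averaged observation, and we call $w^T=(u^T,y^T)$ the \emph{optimal pair}. The stationary control $u^s$ minimizes $|u|^2+|\E[Cx]-z|^2$ subject to $Ax=Bu$.

Under two coercivity conditions, Hern\'andez, Lazar and Zamorano \cite[Theorems 1.1 and 1.2]{HLZ} obtain the integral turnpike property $\frac1T\int_0^Tu^T\to u^s$ and the exponential estimate
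\begin{equation}\label{eq:turnpike}
|u^T(t)-u^s|\le K\big(e^{-\delta t}+e^{-\delta(T-t)}\big),\qquad 0\le t\le T,\quad T>1,
\end{equation}
together with their counterparts for the state. We ask how large $K$ has to be, and what remains true when coercivity is lost. We use two hypotheses.

\begin{assumption}\label{H1}
We have $x_0=0$, $\varphi_T=0$ and $|z|=1$. The operator norms of $A(\omega)$, $B(\omega)$ and $C(\omega)$ are at most one.
\end{assumption}

\begin{assumption}\label{H2}
For some $\alpha\in(0,1]$, we have $(A(\omega)v,v)\ge\alpha|v|^2$ for all $v\in\R^n$ and almost every $\omega$.
\end{assumption}

For bounded coefficients, the norm conditions in Assumption \ref{H1} only fix the units. Assumption \ref{H2} is the pair of hypotheses of \cite{HLZ} with zero feedback operators. When $\mu$ has no atoms it is equivalent to them, see Section \ref{sec:6}.

Our first result is a lower bound. The optimal control can have an arbitrarily high peak in the middle of the horizon, even though the stationary control is zero.

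\begin{theorem}\label{Th:lower}
Let $n=2$, $m=1$ and $z=(1,0)$.
\begin{enumerate}
\item[(i)] For every large integer $N$ there is an ensemble on $N$ points which satisfies Assumptions \ref{H1} and \ref{H2} with $\alpha=1/N$, has $u^s=0$, and is such that, for every $T\ge N$,
\[
\frac1{|I|}\int_Iu^T(t)\,dt\ \ge\ \frac1\pi\log N-2\log\log N,\qquad I=\Big\{t:\ \Big|t-T+\frac N2\Big|\le(\log N)^3\Big\}.
\]
\item[(ii)] There is an ensemble on a countable set which satisfies Assumption \ref{H1}, has $A(\omega)+A(\omega)^*>0$ for every $\omega$, and is such that
\[
\limsup_{T\to\infty}\frac{\max_{[0,T]}|u^T|}{\log T}=\frac1\pi.
\]
\end{enumerate}
\end{theorem}

To leading order no ensemble does worse, however unstable it is. From now on, $c$ denotes constants that depend only on $n$ and $m$.

\begin{theorem}\label{Th:upper}
Let Assumption \ref{H1} hold, let $T\ge1$, and put $M_T=\max_{[0,T]}|w^T|$.
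\begin{enumerate}
\item[(i)] We always have $M_T\le\frac1\pi\log T+c$.
\item[(ii)] If $\Omega$ has $N$ points, then $M_T\le\frac1\pi\log N+c$.
\item[(iii)] If Assumption \ref{H2} holds, then $M_T\le\frac1\pi\log\big(\frac1\alpha\log\frac e\alpha\big)+c$.
\end{enumerate}
\end{theorem}

Theorem \ref{Th:lower}(i) shows that $\frac1\pi$ is optimal in all three bounds. The two theorems also identify the best constant in \eqref{eq:turnpike}.

\begin{corollary}\label{Cor:K}
Fix $n\ge2$ and $m\ge1$. Let $K(\alpha)$ be the infimum of the numbers $K$ such that every problem satisfying Assumptions \ref{H1} and \ref{H2} obeys \eqref{eq:turnpike} for some $\delta>0$. Then
\[
K(\alpha)=\frac1\pi\log\frac1\alpha+O\Big(\log\log\frac1\alpha\Big)\qquad\text{as }\alpha\to0.
\]
\end{corollary}

We turn to the shape of the optimal pair. We always extend a function $w\in L^2(0,T;\R^{m}\times\R^n)$ by $0$ on $(-\infty,0)$ and by $(0,z)$ on $(T,\infty)$. We say that $w$ is \emph{lossless} if
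\begin{equation}\label{eq:lossless}
\int_\R|w(t+h)-w(t)|^2\,dt=|h|\qquad\text{for every }h\in\R.
\end{equation}
Let $\cL$ be the set of lossless functions for $T=1$. It does not depend on the ensemble.

\begin{theorem}\label{Th:universal}
\begin{enumerate}
\item[(i)] Under Assumption \ref{H1}, the set $\cL$ is compact in $L^2(0,1)$ and contains $w^T(T\,\cdot)$ for every $T>0$.
\item[(ii)] Let $n=m=1$, $z=1$ and $x_0=\varphi_T=0$. There is an ensemble on a countable set, with
\[
0<A(\omega)\le1,\qquad B(\omega)=\pm1,\qquad C(\omega)=1,
\]
for which the set of accumulation points of $w^T(T\,\cdot)$ in $L^2(0,1)$, as $T\to\infty$, is all of $\cL$. The accumulation points of $u^T(T\,\cdot)$ are exactly the real functions $u\in L^2(0,1)$ such that
\begin{equation}\label{eq:profiles}
\Big|\xi\int_0^1e^{-i\xi t}u(t)\,dt\Big|\le1\qquad\text{for every }\xi\in\R.
\end{equation}
\end{enumerate}
\end{theorem}

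Condition \eqref{eq:profiles} holds whenever the extension of $u$ by zero has total variation at most one. Half the Cantor function is an example. Some unbounded functions satisfy it too, such as small multiples of $\log|t-\frac12|$.

In \cite[Assumption 6.2]{HLZ}, it is proposed to study the turnpike property when there are bounded feedbacks $K_C(\omega),K_B(\omega)$ and $\alpha>0$ such that, for all $v\in L^2(\Omega;\R^n)$,
\begin{equation}\label{eq:weak}
(Av+K_CCv,\E[v])_{L^2}\ge\alpha|\E[v]|^2,\qquad (A^*v+K_BB^*v,\E[v])_{L^2}\ge\alpha|\E[v]|^2.
\end{equation}
These conditions are not sufficient.

\begin{corollary}\label{Cor:open}
The ensemble of Theorem \ref{Th:universal}(ii) satisfies \eqref{eq:weak} with $\alpha=1$. Nevertheless, for $z=1$ and any $x_0\in L^\infty(\Omega)$ and $\varphi_T\in L^2(\Omega)$, the means $\frac1T\int_0^Tu^T$ accumulate at every point of $[-\frac12,\frac12]$ as $T\to\infty$.
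\end{corollary}

The following points explain the scope of these results and the difficulties in the proofs.
\begin{itemize}
\item Comparison with the zero control only gives $\|u^T\|^2_{L^2(0,T)}\le T$, while the input-output map may have norm exponential in $T$. Theorem \ref{Th:upper} is therefore not a perturbation of an energy estimate. It rests on \eqref{eq:lossless}, which bounds the Fourier transform of $u^T$ by $1/|\xi|$.
\item The same identity shows that the optimal pair is a $1$-Lipschitz function of the step response of the ensemble, for every horizon. This lets us pass from explicit models to admissible ensembles in the lower bound, and from ensembles to finite systems in the upper bound.
\item Every member of the ensemble in Theorem \ref{Th:universal}(ii) is scalar, stable, controllable and observable. Only the uniformity of the stability is missing. For scalar systems, this one ensemble already exhibits every limit profile that any ensemble can have under Assumption \ref{H1}.
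\end{itemize}

\subsection{Existing literature}
The exponential turnpike property for linear-quadratic problems was proved under controllability and observability conditions in \cite{PZ}, and under stabilizability and detectability in \cite{TZZ,GSS}. Guglielmi and Li \cite{GL} showed that stabilizability is necessary if the state is to approach the turnpike from all initial data. For a class of oscillating systems in infinite dimension, Zuyev and Tr\'elat \cite{ZT} obtained polynomial estimates. We refer to \cite{TZ} for a survey.

Averaged control was introduced in \cite{Zu}. Turnpike results for it appear in \cite{HLeZ} and in \cite{HLZ}, which is the work closest to ours. As far as we know, the literature contains neither sharp pointwise bounds that are uniform over all systems, nor a description of all possible long-horizon limits. The peaking studied in \cite{FG} is a different question, in which the system is fixed and the control weight tends to zero.

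Several of our tools have classical ancestors. Identity \eqref{eq:lossless} can be seen as a finite-horizon form of Kalman's frequency-domain identity \cite{Kal}. Its proof uses the commutation with delays that also underlies the Chandrasekhar equations \cite{Kai}. A discrete relative of Theorem \ref{Th:universal}(ii) is the description of the range of the $SU(2)$ nonlinear Fourier series by the relation $|a|^2+|b|^2=1$, see \cite[Theorem 3]{AMT}.

The constant $\frac1\pi$ comes from Landau's theorem \cite{La}: the largest possible $N$-th partial sum of a power series bounded by one in the unit disc is $\frac1\pi\log N+O(1)$. The model in Section \ref{sec:3} imitates his extremal function. Bounding the variation of a rational function by its degree and then integrating by parts, as we do in Section \ref{sec:4}, is a device of LeVeque and Trefethen \cite{LT}.

\subsection{Organization of the paper}
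Section \ref{sec:2} contains the identity \eqref{eq:lossless} and its first consequences. Theorem \ref{Th:lower} is proved in Section \ref{sec:3}, and Theorem \ref{Th:upper} and Corollary \ref{Cor:K} in Section \ref{sec:4}. The universal ensemble is built in Section \ref{sec:5}. Section \ref{sec:6} collects remarks and open questions.

\section{Preliminary results}\label{sec:2}

We write $\hat f(\xi)=\int_\R e^{-i\xi t}f(t)\,dt$. Norms without a subscript are those of $L^2(0,T)$. For matrix-valued functions they are computed with the Frobenius norm.

\subsection{The optimality system}
Under Assumption \ref{H1}, the problem depends on the ensemble only through its \emph{kernel} and its \emph{step response},
\[
k(t)=\E[Ce^{-tA}B],\qquad \sigma(t)=\int_0^tk.
\]
Indeed, with $(\cK u)(t)=\int_0^tk(t-\tau)u(\tau)\,d\tau$, it consists in minimizing $\|u\|^2+\|\cK u-z\|^2$. This makes sense for every $k\in L^2(0,T;\R^{n\times m})$, and Lemmas \ref{L:residual}--\ref{L:lipschitz} hold in that generality, with $|z|=1$. The optimal pair is continuous on $[0,T]$ and is characterized by
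\begin{equation}\label{eq:opt}
u^T=\cK^*(z-y^T),\qquad y^T=\cK u^T.
\end{equation}
If $v$ is the optimal pair for $\sigma$ on $(0,T)$, then $v(\theta\,\cdot)$ is the optimal pair for $\sigma(\theta\,\cdot)$ on $(0,T/\theta)$.

\begin{lemma}\label{L:residual}
For every $w=(u,y)\in L^2(0,T;\R^m\times\R^n)$,
\[
\|w-w^T\|^2\le\|u-\cK^*(z-y)\|^2+\|y-\cK u\|^2.
\]
\end{lemma}

\begin{proof}
Put $(f,g)=w-w^T$. By \eqref{eq:opt}, the right-hand side equals $\|f+\cK^*g\|^2+\|g-\cK f\|^2$. The cross terms cancel, so this is at least $\|f\|^2+\|g\|^2$.
\end{proof}

The derivative of an extended function $w$ is a distribution supported in $[0,T]$. Its Laplace transform is the entire function
\begin{equation}\label{eq:W}
W(s)=s\int_0^Te^{-st}w(t)\,dt+e^{-sT}(0,z).
\end{equation}

\begin{lemma}\label{L:identity}
The optimal pair is lossless. A function $w$ is lossless if and only if $|W(i\xi)|=1$ for all $\xi\in\R$.
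\end{lemma}

\begin{proof}
Write $w=(u,y)$ for the optimal pair. For $h\ge0$, let $D_h$ be the delay by $h$ on $L^2(0,T)$, with zero values on $(0,h)$. It commutes with $\cK$. Hence \eqref{eq:opt} gives $\langle u,D_hu\rangle=\langle z-y,D_hy\rangle$, that is,
\[
\langle w,D_hw\rangle=\int_{-\infty}^{T-h}z\cdot y\,dt.
\]
Using this for $h$ and for $0$, we get
\[
\int_{-\infty}^T|w(t)-w(t-h)|^2dt=2\|w\|^2-\int_{T-h}^T|w|^2-2\langle w,D_hw\rangle=\int_{T-h}^T\big(2z\cdot y-|w|^2\big).
\]
On the other hand,
\[
\int_T^\infty|w(t)-w(t-h)|^2dt=\int_{T-h}^T|(0,z)-w|^2=h-\int_{T-h}^T\big(2z\cdot y-|w|^2\big).
\]
Adding the two lines gives \eqref{eq:lossless}.

For a general $w$, the function $d_h=w(\cdot+h)-w$ has Fourier transform $W(i\xi)(e^{i\xi h}-1)/(i\xi)$. So $|W(i\xi)|\equiv1$ implies \eqref{eq:lossless}, by Plancherel's theorem. Conversely, \eqref{eq:lossless} and polarization give
\[
\int_\R d_h(t+a)\cdot d_h(t)\,dt=\tfrac12\big(|a+h|+|a-h|\big)-|a|=(|h|-|a|)_+ .
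\]
Taking the Fourier transform in $a$ yields $|\hat d_h(\xi)|=|e^{i\xi h}-1|/|\xi|$. Thus $|W(i\xi)|=1$.
\end{proof}

Restricting the integral in \eqref{eq:lossless} shows that every lossless function satisfies
\begin{equation}\label{eq:ends}
\int_0^h|w|^2\le h,\qquad\int_{T-h}^T|w-(0,z)|^2\le h\qquad\text{for all }h>0.
\end{equation}

\subsection{Dependence on the step response}
Let $w=(u,y)$ be lossless and put $\rho(t)=z-y(T-t)$. The distributions $u'$ and $\rho'$ are supported in $[0,T]$, and the squared moduli of their Fourier transforms add up to one. Therefore
\[
\Lambda_w f=\big(f^\top*\rho',\ f*u'\big)\big|_{(0,T)}
\]
defines a linear map of norm at most one from $L^2(0,T;\R^{n\times m})$ to $L^2(0,T;\R^m\times\R^n)$. Here $f$ is extended by zero. On $(0,T)$ we have
\[
\cK u=k*u=\sigma*u',\qquad (\cK^*(z-y))(T-\cdot)=k^\top*\rho=\sigma^\top*\rho'.
\]
So Lemma \ref{L:residual} becomes
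\begin{equation}\label{eq:Lambda}
\|w-w^T\|\le\big\|\Lambda_w\sigma-(u(T-\cdot),y)\big\|.
\end{equation}

\begin{lemma}\label{L:lipschitz}
Let $w$ and $\tilde w$ be the optimal pairs for two kernels $k$ and $\tilde k$, with step responses $\sigma$ and $\tilde\sigma$. Then
\[
\|w-\tilde w\|\le\|\sigma-\tilde\sigma\|,\qquad \max_{[0,T]}|w-\tilde w|^2\le2\|\sigma-\tilde\sigma\|\big(\|k\|+\|\tilde k\|\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:opt}, we have $(\tilde u(T-\cdot),\tilde y)=\Lambda_{\tilde w}\tilde\sigma$. The first inequality now follows from \eqref{eq:Lambda} applied to $\tilde w$.

On $(0,T)$, the derivative of $\Lambda_w\sigma$ is $\Lambda_wk$. Hence $\|w'\|\le\|k\|$, and likewise $\|\tilde w'\|\le\|\tilde k\|$. Each component of $w-\tilde w$ vanishes at $0$ or at $T$. Thus $\max|w-\tilde w|^2\le2\|w-\tilde w\|\,\|w'-\tilde w'\|$, which gives the second inequality.
\end{proof}

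The next lemma lets one ensemble imitate many others on different time scales. A \emph{block} is an ensemble on a finite set, with $m=1$, which satisfies Assumption \ref{H1}, has $A+A^*>0$ at every point, and has a step response in $L^2(0,\infty)$. For a block, $|k(t)|\le1$ and $|\sigma(t)|\le t$.

\begin{lemma}\label{L:glue}
Fix $n$ and $z$. For $j\ge1$, let $\sigma_j$ be the step response of a block, and let $v_j$ be its optimal pair for a horizon $L_j\ge1$. Suppose that $0<\theta_j\le2^{-j}$ and
\begin{equation}\label{eq:theta}
\sum_{i<j}\Big(\sqrt{\theta_j/\theta_i}\,\|\sigma_i\|_{L^2(0,\infty)}+\frac{\theta_j}{\theta_i}L_i^{3/2}\Big)\le2^{-j}\qquad\text{for all }j.
\end{equation}
Then there is an ensemble on a countable set, satisfying Assumption \ref{H1} and $A+A^*>0$, such that
\[
\big\|w^{T_j}(\cdot/\theta_j)-v_j\big\|_{L^2(0,L_j)}\le2^{1-j},\qquad T_j=L_j/\theta_j.
\]
\end{lemma}

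\begin{proof}
Take the disjoint union of the blocks. Give the $j$-th block total weight $\theta_j$, and multiply its matrices $A$ by $\theta_j$. Share any remaining weight equally between two points with $A=C=I$ and $B=\pm e_1$, whose contributions to the kernel cancel. The resulting step response is $\sum_i\sigma_i(\theta_it)$.

Hence $w^{T_j}(\cdot/\theta_j)$ is optimal on $(0,L_j)$ for the step response $\sum_i\sigma_i(\theta_it/\theta_j)$. In $L^2(0,L_j)$, this differs from $\sigma_j$ by at most
\[
\sum_{i<j}\sqrt{\theta_j/\theta_i}\,\|\sigma_i\|_{L^2(0,\infty)}+\sum_{i>j}\frac{\theta_i}{\theta_j}L_j^{3/2}\le2^{-j}+\sum_{i>j}2^{-i}=2^{1-j}.
\]
Lemma \ref{L:lipschitz} completes the proof.
\end{proof}

Condition \eqref{eq:theta} involves only the blocks with index smaller than $j$. So $\theta_j$ may be fixed before the $j$-th block is chosen.

\section{The logarithmic lower bound}\label{sec:3}

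We use the Macdonald function $K_0$. It is positive and decreasing, and satisfies $K_0(x)=\log\frac1x+O(1)$ as $x\to0$ and $K_0(x)\le e^{-x}$ for $x\ge2$. The Fourier transform of $K_0(|t|)$ is $\pi(1+\xi^2)^{-1/2}$.

\begin{proof}[{\bf Proof of Theorem \ref{Th:lower}}]
For large $N$, put
\[
\gamma=\log N,\qquad\beta=\sqrt{1+\gamma^2},\qquad\alpha=\frac1N,\qquad\eps=\frac{\gamma^3}N,\qquad p=4\gamma N.
\]
We call a quantity \emph{negligible} if it decays faster than every power of $N$, uniformly in $T\ge N$. Our model is the function
\[
\sigma_*(t)=\frac\gamma\pi K_0\big(\eps|t-N/2|\big),\qquad\hat\sigma_*(\xi)=\frac{\gamma\,e^{-i\xi N/2}}{\sqrt{\eps^2+\xi^2}}.
\]

\emph{Step 1: an ensemble with step response close to $\sigma_*$.}
Let $f(t)=e^{\alpha t}\sigma_*(t)$, so that $\hat f(\xi)=\hat\sigma_*(\xi+i\alpha)$. Since $\operatorname{Re}\big(\eps^2+(\xi+i\alpha)^2\big)\ge\xi^2+\alpha^2$ and $e^{\alpha N/2}\le2$, we have
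\[
|\hat f(\xi)|\le\frac{2\gamma}{|\alpha-i\xi|}.
\]
The odd periodization $f_p(t)=\sum_{l\in\mathbb Z}\big(f(t+2lp)-f(-t+2lp)\big)$ has the sine series $\sum_{j\ge1}a_j\sin(\xi_jt)$, where $\xi_j=\pi j/p$ and $a_j=\frac2p\int_\R f(t)\sin(\xi_jt)\,dt$. With $\lambda_j=\alpha-i\xi_j$, this gives
\begin{equation}\label{eq:aj}
|a_j\lambda_j|\le\frac{4\gamma}p=\frac1N.
\end{equation}

Let $\mu$ be uniform on $\{1,\dots,N\}$ and identify $\R^2$ with $\C$. Let $A(j)$ be multiplication by $\lambda_j$, let $B(j)=iNa_j\lambda_j$, and let $C$ be the projection onto the real axis. We have $|\lambda_j|\le\alpha+\pi/(4\gamma)\le1$, and $|B(j)|\le1$ by \eqref{eq:aj}. So Assumptions \ref{H1} and \ref{H2} hold. The second component of the observation vanishes, and we treat the problem as scalar, with target $1$. The step response is
\[
\sigma(t)=e^{-\alpha t}\sum_{j=1}^Na_j\sin(\xi_jt).
\]
In particular, $\E[CA^{-1}B]=\sigma(\infty)=0$, and therefore $u^s=0$.

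Extend $k$ and $\sigma$ by zero to $t<0$. We claim that, for large $N$,
\begin{equation}\label{eq:close}
\|\sigma-\sigma_*\|_{L^2(\R)}\le2\gamma^{3/2}.
\end{equation}
Outside $(0,p)$ we have $\eps|t-N/2|\ge\gamma^3/2$, and both $f$ and $\sigma_*$ are at most $2\gamma e^{-\eps|t-N/2|/2}$. Hence $\|f_p-f\|_{L^2(0,p)}$ and $\|\sigma_*\|_{L^2(\R\setminus(0,p))}$ are negligible. Since $|a_j|\le1$, we also have $\|\sigma\|_{L^2(p,\infty)}\le N^{3/2}e^{-\alpha p}=N^{-5/2}$. Finally, by \eqref{eq:aj}, the tail of the sine series has squared $L^2(0,p)$ norm
\[
\frac p2\sum_{j>N}a_j^2\le\frac{p^3}{2\pi^2N^3}=\frac{32}{\pi^2}\gamma^3.
\]
As $32/\pi^2<4$, the claim follows.

\emph{Step 2: an approximate optimal pair.}
Consider the probability measure
\[
S=\frac1\beta\delta_0+\Big(1-\frac1\beta\Big)\frac\eps\beta e^{-\eps t/\beta}\mathbf 1_{t>0}\,dt,\qquad\hat S(\xi)=\frac{\eps+s}{\eps+\beta s},\quad s=i\xi.
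\]
For $T\ge N$, define the following functions on $\R$:
\[
\tilde u(t)=(\sigma_**S)(T-t),\qquad\tilde y(t)=\Big(1-\frac1\beta\Big)e^{-\eps(T-t)/\beta}\mathbf 1_{t<T}.
\]
We estimate the two residuals of Lemma \ref{L:residual}.

For $t>0$ we have $1-\tilde y(T-t)=S([0,t])$. Hence $(\cK^*(1-\tilde y))(T-\cdot)=\sigma*S$ on $(0,T)$, and \eqref{eq:close} gives
\[
\|\tilde u-\cK^*(1-\tilde y)\|\le2\gamma^{3/2}.
\]

Next, the Fourier transform of $\tilde u'$ is $se^{-sT}\overline{\hat\sigma_*\hat S}$. Its modulus is $\gamma|\xi|/|\eps+\beta s|\le1$. Since $\gamma^2=\beta^2-1$, the Fourier transform of $\sigma_**\tilde u'$ is
\[
e^{-sT}\frac{\gamma^2s}{\eps^2-s^2}\cdot\frac{\eps-s}{\eps-\beta s}=(\beta-1)e^{-sT}\Big(\frac1{\eps-\beta s}-\frac1{\eps+s}\Big).
\]
The first term is the transform of $\tilde y$. The second is that of a function supported in $[T,\infty)$. So, on $(0,T)$,
\[
\cK\tilde u-\tilde y=(\sigma-\sigma_*)*\tilde u'-k*(\tilde u\mathbf 1_{t<0}).
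\]
The first term on the right has norm at most $2\gamma^{3/2}$. The second is negligible, because $\|k\|_{L^2(\R)}\le\sqrt N$ and
\[
\|\tilde u\|_{L^1(-\infty,0)}=\int_T^\infty\sigma_**S\le\int_{3N/4}^\infty\sigma_*+\|\sigma_*\|_{L^1}\,S\big([N/4,\infty)\big)\le\frac\gamma\eps\Big(e^{-\gamma^3/4}+e^{-\gamma^3/(4\beta)}\Big).
\]
By Lemma \ref{L:residual}, $\|u^T-\tilde u\|\le3\gamma^{3/2}$ for large $N$.

\emph{Step 3: the peak.}
The interval $I$ has length $2\gamma^3$. So the mean of $u^T-\tilde u$ over $I$ is $O(1)$. Since $S\ge\beta^{-1}\delta_0$ and $\gamma/\beta=1-O(\gamma^{-2})$, on $I$ we have
\[
\tilde u\ge\frac\gamma{\pi\beta}K_0\Big(\frac{\gamma^6}N\Big)=\frac1\pi\log N-\frac6\pi\log\log N-O(1).
\]
As $6/\pi<2$, this proves (i).

\emph{Step 4: a single ensemble.}
The ensembles above are blocks. Apply Lemma \ref{L:glue} to those with $N=L_j=N_j$. After $\theta_j$ has been fixed, choose $N_j$ so large that $\log N_j\ge j\log(1/\theta_j)$. By (i), $\max|u^{T_j}|\ge\frac1\pi\log N_j-2\log\log N_j-1$, and $\log T_j\le(1+\frac1j)\log N_j$. So the upper limit in (ii) is at least $\frac1\pi$. The opposite inequality is Theorem \ref{Th:upper}(i), which is proved next.
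\end{proof}

\section{The logarithmic upper bound}\label{sec:4}

We first treat a single system with $d$ states. No condition is imposed on its matrices.

\begin{lemma}\label{L:dimension}
Let $k(t)=\mathsf Ce^{-t\mathsf A}\mathsf B$ for real matrices $\mathsf A,\mathsf B,\mathsf C$, with $\mathsf A$ of size $d\times d$, and let $|z|=1$. Then, for every $T>0$,
\[
\max_{[0,T]}|w^T|\le\frac1\pi\log d+c_0,
\]
where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: splitting of $W$.}
Write $w=w^T$. The state and the adjoint state solve an autonomous affine differential equation in $\R^{2d}$, and $w$ is a linear function of them. So $w'(t)=Le^{tH}v$ on $(0,T)$, for a $2d\times2d$ matrix $H$, a matrix $L$ and a vector $v$. Integrating by parts in \eqref{eq:W} gives $W(s)=R_0(s)+e^{-sT}R_1(s)$, where
\[
R_0(s)=w(0^+)+L(s-H)^{-1}v,\qquad R_1(s)=(0,z)-w(T^-)-L(s-H)^{-1}e^{TH}v.
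\]
By Lemma \ref{L:identity} and analytic continuation, $W(s)\cdot W(-s)=1$ for all $s\in\C$, where the dot is the bilinear product. The functions $1$, $e^{sT}$ and $e^{-sT}$ are linearly independent over the rational functions. Comparing the coefficients of $1$, we obtain
\[
|R_0(i\xi)|^2+|R_1(i\xi)|^2=1,\qquad\xi\in\R.
\]

Fix a real unit vector $\nu$ and let $f_j(\xi)=\nu\cdot R_j(i\xi)$. The real and imaginary parts of $f_j$ are rational functions of degree at most $4d$, with values in $[-1,1]$. Each of them is constant or takes every value at most $4d$ times. Hence the total variation of $f_j$ on $\R$ is at most $16d$.

\emph{Step 2: low frequencies.}
Fix $t\in(0,T)$. Let $t_*$ be a nearest endpoint of the interval, and put $\ell=|t-t_*|$. Choose once and for all a real Schwartz function $\phi$ with $\mathbf 1_{[-1,1]}\le\hat\phi\le\mathbf 1_{[-2,2]}$, and let $\phi_\ell=\ell^{-1}\phi(\cdot/\ell)$. By \eqref{eq:ends},
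\[
\int_{|\tau-t_*|<h}|w(\tau)|\,d\tau\le3h\qquad\text{for all }h>0.
\]
Moreover, $|\phi_\ell(t-\tau)|$ is at most an absolute constant times $\ell/(\ell+|\tau-t_*|)^2$. Summing over dyadic values of $h\ge\ell$ shows that $|w*\phi_\ell(t)|$ is bounded by an absolute constant.

\emph{Step 3: the remaining frequencies.}
The function $w-w*\phi_\ell$ is integrable, and it is smooth near $t$. Fourier inversion gives
\[
\nu\cdot(w-w*\phi_\ell)(t)=\lim_{Y\to\infty}\frac1{2\pi}\int_{-Y}^Y\big(1-\hat\phi(\ell\xi)\big)\,\nu\cdot W(i\xi)\,e^{i\xi t}\,\frac{d\xi}{i\xi}.
\]
The integrand vanishes for $|\xi|<1/\ell$. Put $\Xi=2d/\ell$. Since $|W(i\xi)|=1$, the range $1/\ell\le|\xi|\le\Xi$ contributes at most $\frac1\pi\log(2d)$.

For $|\xi|>\Xi$, the cutoff $\hat\phi(\ell\xi)$ vanishes and
\[
\nu\cdot W(i\xi)e^{i\xi t}=f_0(\xi)e^{i\xi t}+f_1(\xi)e^{i\xi(t-T)}.
\]
Both $t$ and $T-t$ are at least $\ell$. For $|\tau|\ge\ell$, an integration by parts gives
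\[
\Big|\int_\Xi^Yf_j(\xi)e^{i\xi\tau}\frac{d\xi}\xi\Big|\le\frac{2+16d}{\ell\,\Xi}\le9,
\]
and the same holds for negative $\xi$. As $\nu$ and $t$ were arbitrary, the lemma follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th:upper}}]
Part (ii) is Lemma \ref{L:dimension} with $d=nN$.

For the other parts, recall that a strictly proper rational $n\times m$ matrix with a scalar denominator of degree $q$ is the transfer function of a system with $mq$ states. Suppose that such a system has a kernel $\tilde k$ with
\begin{equation}\label{eq:goal}
\|\sigma-\tilde\sigma\|\big(\|k\|+\|\tilde k\|\big)\le c.
\end{equation}
Then Lemmas \ref{L:lipschitz} and \ref{L:dimension} give $M_T\le\frac1\pi\log q+c$. It remains to find $\tilde k$.

For (i), let $\tilde k$ be the Taylor polynomial of $k$ of degree $q-1$, where $q=\lceil e^2T\rceil$. Its transfer function has denominator $s^q$. On $[0,T]$, the operator norms of $k$ and $\tilde k$ are at most $e^T$. That of $k-\tilde k$ is at most $e^TT^q/q!\le e^{T-q}\le e^{-6T}$. This gives \eqref{eq:goal}.

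For (iii), put $Z=(I-A)(I+A)^{-1}$ and $\zeta=(1-s)/(1+s)$. For all $v\in\R^n$,
\[
|(I+A)v|^2-|(I-A)v|^2=4(Av,v)\ge\alpha|(I+A)v|^2.
\]
Hence $Z$ has operator norm at most $\sqrt{1-\alpha}\le e^{-\alpha/2}$. Let $G(s)=\E[C(s+A)^{-1}B]$ be the Laplace transform of $k$, and define
\[
\tilde G(s)=\frac1{1+s}\,\E\Big[C\Big(2(I+A)^{-1}\sum_{j<q}\zeta^jZ^j+\zeta^qA^{-1}Z^q\Big)B\Big].
\]
This function is strictly proper, with denominator $(1+s)^{q+1}$. From $s+A=\frac{1+s}2(I-\zeta Z)(I+A)$ we obtain
\[
G(s)-\tilde G(s)=\frac{s\,\zeta^q}{1+s}\,\E\big[C(s+A)^{-1}(I-A^{-1})Z^qB\big].
\]
On the imaginary axis, $|\zeta|=1$. There the operator norm of $(s+A)^{-1}$ is at most $1/\alpha$, and at most $1/(|s|-1)$ when $|s|>1$. So it is at most $3/(\alpha|1+s|)$. The operator norm of $I-A^{-1}$ is at most $2/\alpha$. Plancherel's theorem, applied to $G-\tilde G$ and to $(G-\tilde G)/s$, gives
\[
\|k-\tilde k\|_{L^2(0,\infty)}+\|\sigma-\tilde\sigma\|_{L^2(0,\infty)}\le c\,\alpha^{-2}e^{-\alpha q/2}.
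\]
For $q=\lceil\frac6\alpha\log\frac e\alpha\rceil$, the right-hand side is at most $c\alpha$. Since $\|k\|_{L^2(0,\infty)}\le c\alpha^{-1/2}$, we get \eqref{eq:goal} for every $T$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:K}}]
For the lower bound, take the ensemble of Theorem \ref{Th:lower}(i) with $N=\lfloor1/\alpha\rfloor$. If $n>2$ or $m>1$, add stable coordinates that are neither controlled nor observed, and controls that do not act. Whatever $\delta>0$ is, the right-hand side of \eqref{eq:turnpike} is at most $K(1+o(1))$ on $I$ as $T\to\infty$. Hence $K(\alpha)\ge\frac1\pi\log N-2\log\log N$.

For the upper bound, note that $|u^s|\le1$. By Theorem \ref{Th:upper}(iii),
\[
|u^T(t)-u^s|\le K_1:=\frac1\pi\log\Big(\frac1\alpha\log\frac e\alpha\Big)+c.
\]
Under Assumption \ref{H2}, the system is exponentially stable on $L^2(\Omega;\R^n)$. So \eqref{eq:turnpike} holds with some constants $K_2$ and $\delta_2$. This is \cite[Theorem 1.2]{HLZ} with zero feedbacks; see also \cite{TZZ,GSS}. For $0<\theta<1$, the weighted geometric mean of the two bounds and the inequality $(a+b)^\theta\le a^\theta+b^\theta$ give \eqref{eq:turnpike} with $K=K_1^{1-\theta}K_2^\theta$ and $\delta=\theta\delta_2$. Letting $\theta\to0$ shows that $K(\alpha)\le K_1$.
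\end{proof}

\section{A universal example}\label{sec:5}

The set $\cL$ is closed in $L^2(0,1)$. It is bounded by \eqref{eq:ends}, and equicontinuous under translations by \eqref{eq:lossless}. The Kolmogorov--Riesz theorem shows that it is compact. Since rescaling time preserves \eqref{eq:lossless}, part (i) of Theorem \ref{Th:universal} follows from Lemma \ref{L:identity}.

From now on, $n=m=1$ and $z=1$. We describe $w=(u,y)\in\cL$ by the distributions $P=u'$ and $Q=\rho'$, where $\rho(t)=1-y(1-t)$. We use the same letters for their Laplace transforms. By Lemma \ref{L:identity}, the pairs that arise are exactly the pairs of real distributions supported in $[0,1]$ such that
\begin{equation}\label{eq:PQ}
P(s)P(-s)+Q(s)Q(-s)=1,\qquad P(0)=0,\qquad Q(0)=1.
\end{equation}
Indeed, for such a pair, $P(s)/s$ and $(Q(s)-1)/s$ are square integrable on the imaginary axis, so $u$ and $y$ belong to $L^2(0,1)$.

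Let $F^\#$ denote the reflection of a distribution $F$ about $t=\frac12$, so that $F^\#(s)=e^{-s}F(-s)$. Then
\begin{equation}\label{eq:sharp}
(u(1-\cdot))'=-P^\#,\qquad y'=Q^\#,\qquad P*P^\#+Q*Q^\#=\delta_1.
\end{equation}
We shall use the theorem of supports of Titchmarsh and Lions \cite[Theorem 4.3.3]{Ho}. For nonzero compactly supported distributions on $\R$, it gives $\min\supp(F_1*F_2)=\min\supp F_1+\min\supp F_2$.

\begin{lemma}\label{L:dense}
The optimal pairs on $(0,1)$ for the step responses
\begin{equation}\label{eq:expsum}
\sigma(t)=\sum_{l=1}^qa_le^{-lt},\qquad a_l\in\R,\quad\sum_{l=1}^qa_l=0,\quad q\ge1,
\end{equation}
are dense in $\cL$.
\end{lemma}

\begin{proof}
\emph{Step 1: we may assume that $0\in\supp P\cup\supp Q$.}
Suppose that this fails, and let $b$ be the largest point of $\supp P\cup\supp Q$. For small $\theta>0$, consider the pair
\[
\cos\theta\,\big(P(s),Q(s)\big)+\sin\theta\,e^{-bs}\big(Q(-s),-P(-s)\big).
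\]
On the imaginary axis, this is a combination of two orthonormal vectors of $\C^2$. So it satisfies the first condition in \eqref{eq:PQ}. Its joint support lies in $[0,1]$ and contains $0$. Its value at $s=0$ is $(\sin\theta,\cos\theta)$, and a constant rotation brings this value back to $(0,1)$ without changing the joint support.

We obtain elements of $\cL$ that tend to $w$ in the sense of distributions as $\theta\to0$. By compactness, they also converge in $L^2(0,1)$.

\emph{Step 2: the pair $(u(1-\cdot),y)$ lies in the closure of the range of $\Lambda_w$.}
Here $\Lambda_w\sigma=(\sigma*Q,\sigma*P)$ on $(0,1)$. Let $f,g\in L^2(0,1)$, extended by zero, be such that $(f(1-\cdot),g(1-\cdot))$ is orthogonal to this range. Put
\[
Y=Q*f+P*g,\qquad X=-P^\#*f+Q^\#*g.
\]
Both belong to $L^2(\R)$ and are supported in $[0,2]$. The orthogonality says that $(\sigma*Y)(1)=0$ for all $\sigma\in L^2(0,1)$. So $Y$ vanishes on $(-\infty,1)$. By \eqref{eq:sharp},
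\[
Q*X=-P^\#*Y+\delta_1*g,\qquad P*X=Q^\#*Y-\delta_1*f.
\]
Hence $Q*X$ and $P*X$ vanish on $(-\infty,1)$. By Step 1 and the theorem of supports, so does $X$.

By \eqref{eq:sharp} again, $X$ is the derivative of the continuous function $u(1-\cdot)*f+y*g$, which vanishes for $t<0$. This function therefore vanishes at $t=1$. That is, $(f(1-\cdot),g(1-\cdot))$ is orthogonal to $(u(1-\cdot),y)$, as required.

\emph{Step 3: conclusion.}
The functions \eqref{eq:expsum} are the products of $e^{-t}(1-e^{-t})$ with polynomials in $e^{-t}$. They are dense in $L^2(0,1)$ by the Weierstrass theorem. Since $\Lambda_w$ is continuous, Step 2 shows that they make the right-hand side of \eqref{eq:Lambda} arbitrarily small.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th:universal}(ii)}]
Let $(w_j)$ be a sequence in $\cL$ that has every element of $\cL$ as an accumulation point. For each $j$, Lemma \ref{L:dense} provides a function $\sigma$ of the form \eqref{eq:expsum} whose optimal pair is within $1/j$ of $w_j$. Write $\sigma'(t)=\sum_{l\le q}b_le^{-lt}$ and put $L_j=\max(q,\sum_l|b_l|)$.

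The function $\sigma_j=\sigma(\cdot/L_j)$ is the step response of a block. For each $l$ with $b_l\ne0$, this block has a point of weight $|b_l|/L_j$, at which $A=l/L_j$, $B=\operatorname{sign}b_l$ and $C=1$. Any remaining weight is shared equally by two points with $A=C=1$ and $B=\pm1$.

Now apply Lemma \ref{L:glue}. The ensemble constructed in its proof has $0<A\le1$, $B=\pm1$ and $C=1$. It satisfies $T_j\ge2^j$ and
\[
\|w^{T_j}(T_j\,\cdot)-w_j\|_{L^2(0,1)}\le2^{1-j}+\frac1j.
\]
Together with part (i), this shows that the set of accumulation points is $\cL$.

By compactness, the accumulation points of $u^T(T\,\cdot)$ are the first components of the elements of $\cL$. They satisfy \eqref{eq:profiles}, which says that $|P(i\xi)|\le1$.

Conversely, let $u$ satisfy \eqref{eq:profiles}. Let $u_N$ be obtained by averaging $u$ over each interval $(\frac jN,\frac{j+1}N)$. The transform $P_N$ of $u_N'$ is a real polynomial of degree at most $N$ in $e^{-s/N}$, and $P_N(0)=0$. The jump of $u_N$ at $j/N$ is the value of $u'$ on the tent function $(1-|Nt-j|)_+$. Poisson summation therefore gives
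\[
P_N(i\xi)=\sum_{l\in\mathbb Z}P\big(i(\xi+2\pi Nl)\big)\Big(\frac{\sin(\xi/2N)}{\xi/2N+\pi l}\Big)^2.
\]
The weights add up to one, so $|P_N(i\xi)|\le1$. By the Fej\'er--Riesz theorem, there is a real polynomial $Q_N$ of degree at most $N$ in $e^{-s/N}$ such that $(P_N,Q_N)$ satisfies \eqref{eq:PQ}. Thus $u_N$ is the first component of an element of $\cL$. Since $u_N\to u$ in $L^2(0,1)$ and $\cL$ is compact, the same is true of $u$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:open}}]
Take $K_C=1-A$ and $K_B=(1-A)B$. Then $A+K_CC=A^*+K_BB^*=1$, and \eqref{eq:weak} holds with $\alpha=1$.

Every constant in $[-\frac12,\frac12]$ satisfies \eqref{eq:profiles}. This settles the case $x_0=\varphi_T=0$. For general data, the optimality system is
\[
u=\cK^*(1-y)-\E[Be^{-(T-t)A}\varphi_T],\qquad y=\cK u+\E[e^{-tA}x_0].
\]
Since $A>0$, dominated convergence shows that the two new terms have norm $o(\sqrt T)$. By Lemma \ref{L:residual}, the optimal pair differs from the one with zero data by $o(\sqrt T)$. So the rescaled pairs have the same accumulation points.
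\end{proof}

\section{Open problems and further commentaries}\label{sec:6}

We end with three remarks on the hypotheses and some questions that we have not settled.

\medbreak
$\bullet$ The hypotheses of \cite{HLZ} ask that $A$ and $A^*$ become coercive on $L^2(\Omega;\R^n)$ after feedback terms of finite rank are added. Suppose that $\mu$ has no atoms. Given $v\in\R^n$ and a set of positive measure, choose disjoint subsets $\Omega_j$ of it, each of positive measure. The functions $v\mathbf 1_{\Omega_j}/\sqrt{\mu(\Omega_j)}$ tend weakly to zero, so the feedback terms tend to zero on them. It follows that $A(\omega)$ itself is coercive almost everywhere, with the same constant. Thus Assumption \ref{H2} loses nothing in this case.

\medbreak
$\bullet$ A weak form of the turnpike property survives under Assumption \ref{H1} alone. Divide $[0,T]$ into $N$ equal intervals, and let $\bar w$ be the function equal on each of them to the mean of $w^T$ there. Writing the variance on each interval as a double integral and using \eqref{eq:lossless}, we obtain
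\[
\frac1T\int_0^T|w^T-\bar w|^2\,dt\le\frac N{T^2}\int_0^{T/N}h\,dh=\frac1{2N}.
\]
So the optimal pair is close to a sequence of plateaus, whose number depends only on the accuracy. By Theorem \ref{Th:universal}(ii), no fixed number of plateaus describes all the limits.

\medbreak
$\bullet$ If instability is allowed, the behaviour in Theorem \ref{Th:universal}(ii) also occurs for analytic coefficients with $A$ uniformly invertible. Write the kernel of our scalar ensemble as $\sum_jb_je^{-a_jt}$, with $0<a_j\le1$ and $\sum_j|b_j|\le1$. Let $\omega$ be uniform on the circle and put $\lambda=2e^{i\omega}$. On $\C\simeq\R^2$, let $A$ be multiplication by $\lambda$, let $B=\sum_jb_j\lambda/(\lambda-a_j)$, and let $C$ be the projection onto the real axis. By Cauchy's formula, this ensemble has the same kernel, and hence the same optimal pairs for zero data.

\medbreak
$\bullet$ Our lower and upper bounds differ by terms of order $\log\log$. We do not know whether $K(\alpha)=\frac1\pi\log\frac1\alpha+O(1)$.

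\medbreak
$\bullet$ The ensembles of Theorem \ref{Th:lower} consist of oscillators. We have not determined the largest possible peak when every $A(\omega)$ is symmetric and positive.

\medbreak
$\bullet$ Theorem \ref{Th:upper} concerns the control and the averaged observation, for zero initial and terminal data. The best constants for the full state and the adjoint state, and for general $x_0$ and $\varphi_T$, remain to be found.

\end{document}
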